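# Tracking abrupt changes to scale zero with Gaussian wavelets: maxima lines are rate optimal, zero-crossing surfaces are not

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to decide whether an abrupt change observed in noise can be located by a classical device: find it at a coarse scale of a Gaussian wavelet transform, and follow it down to scale zero.

In one dimension it can. Given a rough location of a jump or power cusp that locally dominates the rest of the signal, the end point of the maxima line attains the minimax rate. The estimator uses neither the order and size of the singularity nor the level and nature of the noise. It is rate optimal simultaneously for all fractional Gaussian noises and for deterministic noise bounded in negative Sobolev norms.

In dimension two or more, the device fails for the connected zero-crossing surfaces of the Laplacian of Gaussian transform. In white noise of any positive level, the surface issued from a straight edge almost surely accumulates at every point of the image. For a bounded connected object on a connected background, both of constant intensity, it becomes dense in the object or in the background as the noise level tends to zero.

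## 1 Introduction

A singularity of a signal produces large wavelet coefficients at many scales. Coarse scales are little affected by noise but blur its position, while fine scales are sharp but noisy. Witkin (1983) proposed to combine them by means of two assumptions. Points on a connected zero-crossing contour in scale space come from the same event, and the true position of that event is the limit of the contour as the scale tends to zero. The edge focusing of Bergholm (1987) and the maxima lines of Mallat and Hwang (1992) rest on the same idea. In white noise these assumptions are far from evident, since the contour must pass through infinitely many octaves in which the noise overwhelms the signal. We examine here where it ends.

Much is known on neighboring questions. That Gaussian smoothing creates no zero-crossings was shown by Babaud, Witkin, Baudin and Duda (1986), Yuille and Poggio (1986) and, through the maximum principle, Hummel and Moniot (1989). These qualitative results do not bound how far a contour drifts. Inference at positive scales was developed by Chaudhuri and Marron (2000) and Cheng, He and Schwartzman (2020). Optimal or nearly optimal jump locators of other kinds include those of Korostelev (1987), Gijbels, Hall and Kneip (1999), Wu and Zhou (2019) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023). For cusps, Wang (1995, 1999) obtained rates with logarithmic factors, and Raimondo (1998) the exact rate for a given order. Closest in spirit is the adaptive mode estimator of Arias-Castro, Qiao and Zheng (2022), which descends through nested cells and so cannot drift. We know of no error bound in noise for the end point of the contour itself.

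Our starting point is the work of Antoniadis and Gijbels (2002). They motivate their locator by the alignment of large coefficients across scales. They then analyze it at the single scale $\tau^2(\log\tau^{-2})^{1+\eta}$, where $\tau$ is the noise level and $\eta>0$, and bound its error by that order. We show that no final scale has to be chosen. Following the line to its end gives the optimal order $\tau^2$ for a jump in white noise. For a locally dominant singularity of order $\alpha$ in noise of Hurst index $H$, the same estimator gives the optimal order $\tau^{1/(\alpha+1-H)}$, provided that the wavelet has more than $\alpha$ vanishing moments. There is no logarithmic price for not knowing $\alpha$, $H$ or $\tau$. For the Laplacian zero-crossing surfaces of images in white noise, in contrast, we prove that Witkin's two assumptions are incompatible.

The paper proceeds as follows. Section 2 describes the transform, bounds the drift of its lines and establishes their convergence. Section 3 treats the location of a singularity in one dimension, and Section 4 treats images. Two examples are given in Section 5. The proof for images is in the Appendix.

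## 2 Gaussian wavelet transforms and their maxima lines

Let $G_s(x)=(2\pi s^2)^{-d/2}\exp(-|x|^2/2s^2)$ on $\mathbb R^d$, and let $Y$ be a tempered distribution. When $d=1$ we fix an integer $N\ge1$ and use the wavelet $G_1^{(N)}$. Up to normalization, the wavelet transform of $Y$ at scale $s$ is $G_s^{(N)}*Y$. Its critical points, among which are its modulus maxima, are the zeros of

$$v(x,s)=(G_s^{(N+1)}*Y)(x). \tag{1}$$

A *line* issued from a zero $(x_0,s_0)$ is a continuous function $x(s)$, $0<s\le s_0$, such that $x(s_0)=x_0$ and $v(x(s),s)=0$ for all $s$.

In any dimension, a spatial derivative $v$ of $G_s*Y$ is real analytic in $x$ and solves the heat equation $\partial_tv=\frac12\Delta v$ in the variable $t=s^2$. Since $Y$ is tempered, there are also constants $M_0$ and $\nu$ such that

$$|v(x,s)|\le M_0\,s^{-\nu}(1+|x|)^{\nu},\qquad 0<s\le s_0. \tag{2}$$

Our main tool is a quantitative form of the argument of Hummel and Moniot (1989). The comparison function in its proof is the one classically used to prove uniqueness for the heat equation.

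**Proposition 1** *Let $v$ solve the heat equation on $\mathbb R^d\times(0,s_1]$, with $v(x_1,s_1)\ne0$ and*

$$|v(x,s)|\le M\,|v(x_1,s_1)|\,(s_1/s)^{\nu}\,(1+|x-x_1|/s_1)^{\nu}.$$

*Then there is a continuous path in $\mathbb R^d\times(0,s_1]$, starting at $(x_1,s_1)$, along which $s\to0$, $v$ does not vanish, and*

$$|x-x_1|\le C(\nu,d)\,s_1\sqrt{1+\log M}.$$

**Proof of Proposition 1:** We may take $x_1=0$, $s_1=1$ and $v(0,1)=1$. The function

$$\Psi(x,t)=(2-t)^{-d/2}\exp\{|x|^2/(2(2-t))\}$$

solves the heat equation. It satisfies $\Psi(0,1)=1$, and $\Psi\ge2^{-d/2}e^{|x|^2/4}$ for $0\le t\le1$.

Put $m_k=(1+2^{-k})/2$ and $y_0=0$. Suppose that $v(y_k,2^{-k})\ge m_k$. On $\mathbb R^d\times[2^{-k-1},2^{-k}]$ define

$$w(x,s)=v(x,s)-2^{-k-2}\,\Psi(2^k(x-y_k),4^ks^2).$$

Then $w(y_k,2^{-k})\ge m_{k+1}$. Let $O_k$ be the component of $\{w>0\}$ that contains $(y_k,2^{-k})$. On $O_k$ we have $v>0$ and

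$$2^{-k-2-d/2}\exp\{4^{k-1}|x-y_k|^2\}\le M\,2^{\nu(k+1)}(1+|x|)^\nu, \tag{3}$$

so $O_k$ is bounded.

For small $\varepsilon>0$, the maximum of $w-\varepsilon s^2$ over the closure of $O_k$ is positive, and hence is attained in $O_k$. It cannot be attained where $s>2^{-k-1}$, since there we would have $\partial_tw\ge\varepsilon$ and $\Delta w\le0$. Letting $\varepsilon\to0$ gives a point $(y_{k+1},2^{-k-1})\in O_k$ at which $v\ge w\ge m_{k+1}$. Join it to $(y_k,2^{-k})$ inside $O_k$, and repeat.

Let $R_K$ be the supremum of $|x|$ over $O_0\cup\dots\cup O_K$. By (3),

$$R_K\le C\sum_{k\ge0}2^{-k}\sqrt{1+k+\log M+\log(1+R_K)}\le C'\sqrt{1+\log M+\log(1+R_K)}.$$

Hence $R_K\le C''\sqrt{1+\log M}$ for all $K$. $\square$

When $d=1$ such a path is a barrier. By the intermediate value theorem, a line lying to the right of $x_1$ at scale $s_1$ stays to the right of the path. Therefore

$$x(s)\ge x_1-Cs_1\sqrt{1+\log M}\qquad\text{for } s\le s_1, \tag{4}$$

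and symmetrically on the left. This also holds for a curve of zeros defined only down to some positive scale.

**Theorem 1** *Let $Y$ be a tempered distribution on $\mathbb R$ which is not a polynomial of degree at most $N$. From every zero of $v$ there issues a line, and every line is bounded. As $s\to0$, either the line converges, or its limit points fill an interval in whose interior $Y$ is a polynomial of degree at most $N$.*

In particular, when white noise is present on the whole axis, almost surely all lines converge.

**Proof of Theorem 1:** Convolution with $G_s$ is injective, so no $v(\cdot,s)$ vanishes identically and its zeros are isolated. By (2), barriers can be started on both sides of a given zero. Every curve of zeros issued from it is therefore bounded.

For existence we use Sturm's local description of the zeros (see Angenent (1988)). Let $x_1$ be a zero of order $k$ of $v(\cdot,s_1)$. By Taylor's formula and the heat equation,

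$$\varepsilon^{-k}\,v\big(x_1+\varepsilon z,(s_1^2-\varepsilon^2)^{1/2}\big)$$

extends smoothly to $\varepsilon=0$, where it is a nonzero multiple of the $k$th Hermite polynomial in $z$. This polynomial has simple real roots, so the implicit function theorem continues the zero below $s_1$. A bounded curve of zeros on $(s',s_0]$, with $s'>0$, converges as $s\downarrow s'$, because its limit points form an interval of zeros of $v(\cdot,s')$. It can thus be continued further, and a maximal curve is a line.

Suppose finally that $a=\liminf x(s)<\limsup x(s)=b$, and let $[a',b']\subset(a,b)$. Assume that $|v(x_n,s_n)|\ge\varepsilon>0$ for some $x_n\in[a',b']$ and $s_n\to0$. Proposition 1 applies at these points with $M=\mathcal O(s_n^{-\nu})$, and gives barriers whose widths tend to zero. By (4), either $a\ge a'-o(1)$ or $b\le b'+o(1)$, which is absurd. Hence $v(\cdot,s)\to0$ locally uniformly on $(a,b)$, and so $Y^{(N+1)}=0$ there. $\square$

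## 3 Locating a singularity in noise

We observe $Y=f+Z$ on $\mathbb R$, where $Z$ is the noise. Singularities are modeled by

$$h(x)=a_+x^\alpha\,\mathbf I_{\{x>0\}}+a_-|x|^\alpha\,\mathbf I_{\{x<0\}},\qquad0\le\alpha<N,$$

where $h$ is not equal almost everywhere to a polynomial. The case $\alpha=0$ is a jump. We are given a rough location $x_*$ and a coarse scale $s_0$. For $S\neq0$ and $\eta>0$, let $\mathcal F$ be the class of pairs $(f,\theta)$ such that:

**M1:** $|\theta-x_*|\le s_0$,

**M2:** for some polynomial $q$ of degree at most $N$ and almost all $x$,

$$|f(x)-q(x)-Sh(x-\theta)|\le\eta\,|S|\,|x-\theta|^\alpha\,(1+|x-\theta|/s_0).$$

No smoothness is required of the remainder, and other singularities are allowed at a distance. Any bounded $f$ with $f(x)=q(x)+Sh(x-\theta)+o(|x-\theta|^\alpha)$ near $\theta$, where $\deg q\le\alpha$, satisfies **M2** for all small $s_0$.

The locator is defined by two steps.

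**S1:** Find the zero of $v(\cdot,s_0)$ nearest to $x_*$.

**S2:** Follow a line issued from it, and set $\hat\theta=\liminf_{s\to0}x(s)$.

We set $\hat\theta=x_*$ if $v(\cdot,s_0)$ has no zero or vanishes identically. The bounds below hold simultaneously for all the choices left open in these steps. The estimator depends only on $Y$, $N$, $x_*$ and $s_0$, and $s_0$ will not enter its rate.

### 3.1 A deterministic bound

Fix an integer $p\ge N+3$. For a Schwartz function $\varphi$, put $|\varphi|_p=\max_{j\le p}\sup_x(1+|x|)^p|\varphi^{(j)}(x)|$. We measure a distribution $R$ near $\theta$ at scale $s$ by

$$\|R\|_{\theta,s}=\sup\big\{|\langle R,s^{-1}\varphi((\cdot-\theta)/s)\rangle|:\ |\varphi|_p\le1\big\}.$$

**Theorem 2** *There are $A_0=A_0(h,N)$ and, for every $A>0$, positive constants $c_0$ and $C_0\ge1$ depending only on $h,N,p,A$, with the following property. Let $Y=q+Sh(\cdot-\theta)+R$, with $\deg q\le N$ and $S\ne0$. Suppose that $0<s_1\le s_0$ and*

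$$\|R\|_{\theta,s}\le c_0|S|s^\alpha\qquad\text{for } s_1\le s\le s_0. \tag{5}$$

*Then $v(\cdot,s_0)$ has a zero within $A_0s_0$ of $\theta$. Moreover, every line with $|x(s_0)-\theta|\le As_0$ satisfies*

$$|x(s)-\theta|\le C_0\max(s,s_1)\qquad\text{for all } 0<s\le s_0.$$

Thus the accuracy reached at the last reliable scale $s_1$ is never lost, although the noise may dominate at all finer scales.

**Proof of Theorem 2:** Since $q$ does not affect $v$, we may take $q=0$, $S=1$ and $\theta=0$. Let $P=G_1^{(N+1)}*h$. Its primitive $G_1^{(N)}*h$ is nonzero and tends to zero at $\pm\infty$, because $\alpha<N$. So there are $z',z''$ with $P(z')P(z'')<0$, and we put $A_0=\max(|z'|,|z''|)$. By analyticity there are also $z_-<-A$ and $z_+>A$ with $P(z_\pm)\ne0$.

By (5), for $s_1\le s\le s_0$,

$$|s^{N+1-\alpha}v(sz,s)-P(z)|\le c_0\,|G_1^{(N+1)}(z-\cdot)|_p .$$

Choose $c_0$ so that the right side is at most $|P(z)|/2$ at the four points $z',z'',z_\pm$. The first two points give the required zero. The last two show that a line starting in $[-As_0,As_0]$ satisfies $z_-s<x(s)<z_+s$ for $s_1\le s\le s_0$.

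Next, $\|Y\|_{0,s_1}\le Cs_1^\alpha$. Hence, for $0<\rho\le1$ and $\nu=N+p+2$,

$$s_1^{N+1-\alpha}|v(s_1y,s_1\rho)|\le C\,|G_\rho^{(N+1)}(y-\cdot)|_p\le C'\rho^{-\nu}(1+|y|)^\nu .$$

Proposition 1 therefore applies at both points $(z_\pm s_1,s_1)$, with $M$ depending only on $h,N,p,A$. The two barriers confine the line to $|x|\le C_0s_1$ for $s\le s_1$. $\square$

### 3.2 Optimality of the locator

We consider two families of noise, each with its exponent $\gamma$:

**(a)** $Z=F^{(k)}$ for an arbitrary function $F$ with $\|F\|_{L^r}\le\tau$. Here $k\ge0$ is an integer, $1\le r\le\infty$, and $\gamma=\alpha+k+1/r$ is assumed positive.

**(b)** $Z=\tau B_H'$, where $B_H$ is a fractional Brownian motion with $0<H<1$, and $\gamma=\alpha+1-H$. White noise is the case $H=1/2$.

In both cases put $\delta=(\tau/|S|)^{1/\gamma}$.

**Theorem 3** *Let $\eta>0$ be sufficiently small, depending only on $h$, $N$ and, in case (a), $k$. There are positive constants $c,C$, independent of $S,\tau,x_*,s_0$, such that the following hold, the infima being over all estimators.*

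*In case (a), if $\delta\le cs_0$, then*

$$c\,\delta\le\inf_{\tilde\theta}\sup_{\mathcal F,Z}|\tilde\theta-\theta|\le\sup_{\mathcal F,Z}|\hat\theta-\theta|\le C\delta .$$

*In case (b), for every $u>0$ with $u\delta\le s_0/3$,*

$$\tfrac14e^{-Cu^{2\gamma}}\le\inf_{\tilde\theta}\sup_{\mathcal F}\mathbb P\{|\tilde\theta-\theta|>u\delta\}\le\sup_{\mathcal F}\mathbb P\{|\hat\theta-\theta|>u\delta\}\le Ce^{-cu^{2\gamma}} .$$

**Proof of Theorem 3:** *Upper bounds.* Apply Theorem 2 with $A=A_0+2$, taking $p=N+3+k$ in case (a) and $p=N+3$ in case (b). For $s\le s_0$, the remainder in **M2** has seminorm at most $2\eta|S|s^\alpha$. Let $\eta\le c_0/4$. Then (5) holds as soon as

$$\|Z\|_{\theta,s}\le\tfrac12c_0|S|s^\alpha\qquad\text{for } s_1\le s\le s_0. \tag{6}$$

In that case the zero selected in **S1** is within $As_0$ of $\theta$, by **M1**, and so $|\hat\theta-\theta|\le C_0s_1$.

In case (a), Hölder's inequality gives $\|Z\|_{\theta,s}\le C\tau s^{-k-1/r}$. Thus (6) holds with $s_1=C'\delta$.

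For case (b), note that for any function $B$ an integration by parts gives

$$\|B'\|_{\theta,s}\le D_s(B):=\sup_y\frac{|B(\theta+y)-B(\theta)|}{s+|y|}, \tag{7}$$

and that $D_s$ decreases in $s$. By self-similarity, $D_s(B_H)$ is distributed as $s^{H-1}D_1(B_H)$. Since $H<1$, the Gaussian supremum $D_1(B_H)$ is finite almost surely, so Fernique's theorem gives $\mathbb P\{D_1>z\}\le Ce^{-cz^2}$. Take $s_1=u\delta/C_0$. Then (6) fails with probability at most $\mathbb P\{D_1>cu^\gamma\}$, as required.

*Lower bounds.* For a large constant $K$, put $g_0=(h(\cdot-1)-h)\mathbf I_{[-K,K]}$. Its moment of order $j$ is $\mathcal O(K^{\alpha+j})$. By rescaling polynomials on $[1,2]$, we obtain a function $g_1$ which is polynomial on $[K,2K]$, vanishes elsewhere, is bounded by $CK^{\alpha-1}$, and has the same moments of order less than $k$ as $g_0$. In case (b) take $g_1=0$. Set $g=g_0-g_1$.

The function $h+g-h(\cdot-1)$ vanishes on $[-K,K]$. Elsewhere it is bounded by $C|x|^{\alpha-1}\le\eta|x-1|^\alpha$, if $K$ is large. Hence, for $0<\rho\le s_0$, the class $\mathcal F$ contains $(f_0,x_*)$ and $(f_1,x_*+\rho)$, where

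$$f_0=Sh(\cdot-x_*),\qquad f_1=f_0+S\rho^\alpha g((\cdot-x_*)/\rho).$$

In case (a), $g$ is the $k$th derivative of a bounded function with compact support. So $f_1-f_0$ is the $k$th derivative of a function of $L^r$ norm $C|S|\rho^\gamma$. For $\rho=c\delta$, the observation $Y=f_1$ is compatible with both pairs. Every estimator errs by at least $\rho/2$ on one of them.

In case (b), the noise has spectral density proportional to $\tau^2|\omega|^{1-2H}$. The Kullback divergence between the two laws is therefore

$$\kappa=C_H\,\frac{S^2\rho^{2\gamma}}{\tau^2}\int|\hat g(\omega)|^2|\omega|^{2H-1}\,d\omega=C(\rho/\delta)^{2\gamma}.$$

The integral is finite because $g$ has compact support and bounded variation. Any test between two laws has a maximal error probability of at least $e^{-\kappa}/4$ (Tsybakov (2009), Theorem 2.2). Taking $\rho=3u\delta$ ends the proof. $\square$

The optimality is relative to **M2**. For singularities of high order with a smoother remainder, faster rates are available by other methods; see Goldenshluger, Tsybakov and Zeevi (2006).

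## 4 Locating the edges of a noisy image

Let now $Y=f+\tau\dot W$ on $\mathbb R^d$, where $f$ is bounded, $\tau>0$ and $\dot W$ is white noise. Following Marr and Hildreth (1980), the edges at scale $s$ are the zeros of

$$v(x,s)=(\Delta G_s*Y)(x).$$

For $d=1$ this is (1) with $N=1$. Fix $s_0\in(0,\infty]$. A *sheet* is a connected component of $\{v=0\}$ in the slab $\mathbb R^d\times(0,s_0)$. The *trace* of a subset of the slab is the set of $x$ such that $(x,0)$ belongs to its closure. Under Witkin's assumptions, the trace of a sheet is the location of the corresponding edge.

Almost surely, every sheet is a smooth hypersurface which is closed in the slab. Indeed, $(v,\nabla_xv,\partial_sv)$ is a nondegenerate Gaussian vector of dimension $d+2$. By Bulinskaya's lemma, a $C^1$ random map from an open subset of $\mathbb R^{d+1}$ to $\mathbb R^{d+2}$, whose values have locally uniformly bounded densities, almost surely has no zero (Azaïs and Wschebor (2009), Chapter 6).

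Since the slab is simply connected, the parity of the number of transversal crossings of a sheet by a path depends only on the end points of the path. This divides the complement of the sheet into two open *sides*. A connected set that misses the sheet lies in one side.

The basic example is the straight edge $f=S\,\mathbf I_{\{x_1>0\}}$, with $S>0$ and $s_0=\infty$. We show in the Appendix that the zeros of $v$ with $\max_i|x_i|\le s/2$ and $s$ large enough form one connected graph. The sheet containing this graph is the *main sheet*. It is what one obtains by finding the edge at very coarse scales and following it downwards. When $d=1$ it is a line, and by Theorems 1 and 3 its trace is a single point at distance $\mathcal O_P(\tau^2/S^2)$ from the jump.

**Theorem 4** *Let $d\ge2$.*

*(i) For every bounded $f$ and every $\tau>0$, the following holds almost surely. Given two open balls of $\mathbb R^d$, there are arbitrarily small scales $s$ at which they are joined by a path containing no zero of $v(\cdot,s)$. Consequently, the trace of every sheet contains the whole trace of one of its sides.*

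*(ii) For the straight edge and every $\tau>0$, the trace of the main sheet is almost surely all of $\mathbb R^d$.*

*(iii) Let $f=S\,\mathbf I_\Omega$, where $S>0$, $\Omega$ is bounded, open and connected, and $\Omega'=\mathbb R^d\setminus\overline\Omega$ is connected. Fix $x\in\Omega$, $x'\in\Omega'$ and $s_1<s_0$ such that both points are at distance greater than $s_1\sqrt d$ from $\partial\Omega$. Fix also $\varepsilon,R>0$. With probability tending to one as $\tau\to0$, some sheet has $(x,s_1)$ and $(x',s_1)$ on opposite sides, and the trace of each such sheet meets either every ball of radius $\varepsilon$ contained in $\Omega$, or every ball of radius $\varepsilon$ contained in $\Omega'\cap B(0,R)$.*

**Remarks**

1. Without noise, all zeros of $v(\cdot,s)$ in (iii) lie within $s\sqrt d$ of $\partial\Omega$, so every trace is contained in $\partial\Omega$. The method is thus exact at $\tau=0$ and inconsistent in Hausdorff distance as $\tau\to0$.

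2. Proposition 1 holds in every dimension. The difference is that its paths separate the scale space only when $d=1$.

3. The spreading begins at positive scales. Put $\delta=(\tau/S)^{2/d}$. By (ii) and scaling, for all $R,\varepsilon>0$ there is $\rho>0$, independent of $\tau$ and $S$, with the following property. With probability at least $1-\varepsilon$, the main sheet followed only down to scale $\rho\delta$ has a projection that is $\varepsilon\delta$-dense in $B(0,R\delta)$.

4. Parts (ii) and (iii) concern whole connected sheets. They do not cover algorithms that stop at a chosen scale or limit the displacement at each step. The first assertion of (i) applies to any tracking rule: regions bounded by zero-crossings cannot contain one fixed ball and exclude another at all small scales.

## 5 Two illustrative examples

### 5.1 Piecewise smooth functions in white noise

Consider the model of Antoniadis and Gijbels (2002), in which $dY=f\,dt+\tau\,dW$ on $[0,1]$ and $f$ is piecewise Sobolev, with jumps $S_j$ at interior points $t_j$. Extend the data by zero. Then **M2** holds at every $t_j$ for small $s_0$, and restricting the noise to $[0,1]$ does not increase $D_s$ in (7).

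Condition (6) does not involve $x_*$. The rough locations $x_{*j}$ may therefore be computed from the same data by any detector. For $u\tau^2/S_j^2\le s_0$ we obtain

$$\mathbb P\big\{|x_{*j}-t_j|\le s_0,\ \ |\hat t_j-t_j|>u\tau^2/S_j^2\big\}\le Ce^{-cu}.$$

Tracking thus brings any sufficiently accurate preliminary locator to the optimal order $\tau^2/S_j^2$, without splitting the sample.

### 5.2 Sampled data with non-Gaussian errors

Let $X_i=f(i/n)+\sigma\epsilon_i$, $i=1,\dots,n$, where the errors are independent with mean zero and variance one. Suppose that $f$, extended by zero, has total variation $V$ and satisfies **M1** and **M2** with $\eta$ as in Theorem 3(b). Apply **S1** and **S2** to the measure $Y$ that puts mass $X_i/n$ at $i/n$.

Then $Y-f=B_1'+B_2'$, where $|B_1|\le2V/n$ and $B_2(x)=\sigma n^{-1}\sum_{i\le nx}\epsilon_i$. For $ns\ge2$, Kolmogorov's maximal inequality on dyadic blocks gives $\mathbb P\{D_s(B_2)>z\}\le C\sigma^2/(nsz^2)$. By (6) and (7),

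$$\mathbb P\{|\hat\theta-\theta|>w\}\le\frac{C\sigma^2}{S^2\,n\,w^{2\alpha+1}}$$

whenever $C/n\le w\le s_0$ and $nw^{\alpha+1}\ge CV/|S|$. The rate $n^{-1/(2\alpha+1)}$, which is $1/n$ for a jump, therefore requires only two moments.

## 6 Appendix: Proof of Theorem 4

Write $v=v^0+\tau\xi$, where $v^0=\Delta G_s*f$ and $\xi=\Delta G_s*\dot W$. The law of $\xi$ is invariant under isometries of $\mathbb R^d$ and under a change of sign. For $\lambda>0$, the field $\lambda^{2+d/2}\xi(\lambda x,\lambda s)$ has the same law as $\xi$. White noise is ergodic under every nonzero translation. It belongs almost surely to a fixed weighted Sobolev space of negative order, so for $s\le1$ the field $\xi$ satisfies (2) with a deterministic $\nu$ and a random finite $M_0$.

**Part (i).** It suffices to treat one pair of balls $B(b,\varepsilon)$ and $B(b',\varepsilon)$ from a countable family, with $\ell=|b-b'|>0$. Let $E_s(m)$ be the event that they are joined inside $B(b,2\ell)$ by a path on which $|\xi(\cdot,s)|>m$.

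*Step 1: there is $\beta>0$ such that $\mathbb P\{E_s(s^{-1/2})\}\ge\beta$ for small $s$.*

Let $Q$ be a square of side $\ell$ in a two-dimensional plane. Put $g(y)=s^{2+d/2}\xi(sy,s)$ for $y\in Q/s$, and $\zeta=s^{(3+d)/2}$. Then $g$ is the restriction of a smooth stationary Gaussian field whose law does not depend on $s$, and $|g|>\zeta$ means $|\xi|>s^{-1/2}$.

Call *critical* the corners of the square, the critical points of $g$ inside it, and the critical points of the restrictions of $g$ to its edges. By the Kac–Rice formula (Azaïs and Wschebor (2009), Chapter 6), the expected number of interior critical points with $|g|\le\zeta$ is

$$(\ell/s)^2\,p_{\nabla g}(0)\;\mathbb E\big[|\det\nabla^2g|\,\mathbf I_{\{|g|\le\zeta\}}\,\big|\,\nabla g=0\big]=\mathcal O(\zeta s^{-2}).$$

Edges contribute $\mathcal O(\zeta s^{-1})$ and corners $\mathcal O(\zeta)$. Since $\zeta\le s^{5/2}$, with probability tending to one no critical point has $|g|\le\zeta$.

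On that event we use a deformation argument that is standard in the percolation of smooth fields (see Muirhead, Rivera and Vanneuville (2023)). Color a fine triangulated grid in the square by the sign of $g$. By the Hex theorem (Gale (1979)), one color joins two opposite edges. By uniform continuity, two opposite edges are thus joined by a path in $\{g>-\zeta\}$ or by a path in $\{g<\zeta\}$.

A partition of unity gives a smooth vector field on the square, tangent to the edges and zero at the corners, along which the derivative of $g$ is nonnegative everywhere and positive on $\{|g|\le\zeta\}$. One uses the gradient near interior points and its tangential component near edge points. The forward flow moves a path of the first kind into $\{g>\zeta\}$, and the backward flow moves one of the second kind into $\{g<-\zeta\}$. The end points stay on their edges.

With probability tending to one, $Q$ therefore contains two points at distance exactly $\ell$ which are joined in $Q$ by a path with $|\xi|>s^{-1/2}$. Cover the compact set of pairs of points of $Q$ at distance $\ell$ by $J$ sets $B(a,\varepsilon)\times B(a',\varepsilon)$, where $a,a'\in Q$ and $|a-a'|=\ell$. For small $s$, one of these pairs of balls is joined with probability at least $\beta=1/(2J)$. An isometry taking $(a,a')$ to $(b,b')$ completes the step.

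*Step 2: almost surely, for every $m$, $E_{1/n}(m)$ occurs for infinitely many $n$.*

We claim that for every event $F$,

$$\liminf_{s\to0}\mathbb P\{F\cap E_s(m)\}\ge\beta\,\mathbb P\{F\}. \tag{8}$$

Take an orthonormal basis $(e_i)$ of $L^2(\mathbb R^d)$ consisting of smooth functions with compact support. By approximation, we may assume that $F$ depends only on the first $L$ coordinates $W_i=\langle\dot W,e_i\rangle$. Replace these by independent copies $W_i'$. The resulting field $\xi'$ has the law of $\xi$ and is independent of $F$. Moreover

$$\sup_{x,s}|\xi-\xi'|\le\sum_{i\le L}|W_i-W_i'|\,\|\Delta e_i\|_\infty .$$

With probability tending to one, the right side is less than $s^{-1/2}-m$. Then $E_s(s^{-1/2})$ for $\xi'$ implies $E_s(m)$ for $\xi$, and (8) follows from Step 1.

Applying (8) to the event that no $E_{1/n}(m)$ with $n\ge n_0$ occurs shows that this event is null.

*Step 3: adding the signal.*

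Write $f=f_1+f_2$, with $f_1=f\,\mathbf I_{B(b,3\ell)}\in L^2$. By the Cameron–Martin theorem, the laws of $\dot W$ and $\dot W+f_1/\tau$ are equivalent. So Step 2 also holds for $\xi+\Delta G_s*f_1/\tau$. The function $\Delta G_s*f_2$ is bounded on $B(b,2\ell)$, uniformly in $s$. Taking $m$ large proves the first assertion of (i).

Say that a side of a sheet is *solid* if it contains a set $B\times(0,\varepsilon)$, with $B$ an open ball. Both sides cannot be solid, since they would then be joined by a path missing the sheet. If a point belongs to the trace of a side but not to the trace of the sheet, then some $B\times(0,\varepsilon)$ meets that side and misses the sheet, so the side is solid. This proves the second assertion.

**Part (ii).** Let $\phi$ be the standard normal density. For the straight edge,

$$s^2v(sy,s)=S\phi'(y_1)+\tau s^2\xi(sy,s).$$

Consider the supremum of the modulus of the last term and of its gradient in $y$, over $y\in[-\frac12,\frac12]^d$ and $s\in[2^j,2^{j+1}]$. By scaling, its expectation is $\mathcal O(2^{-jd/2})$, so it tends to zero almost surely as $j\to\infty$. On $[-\frac12,\frac12]$ the function $\phi'$ changes sign and $\phi''<0$.

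Hence, for all large $s$, the zeros in this region form a single graph over $(y_2,\dots,y_d,s)$. This defines the main sheet, for any $d\ge1$. The faces $y_1=\frac12$ and $y_1=-\frac12$ lie on different sides of it, which we call $U_+$ and $U_-$.

Let $F_\pm$ be the event that $U_\pm$ is solid. Translate the noise along the second coordinate axis, which is possible since $d\ge2$. This translates $v$. It also translates the main sheet and its labelled sides, because the original and translated regions overlap at large scales. Thus $F_+$ and $F_-$ are invariant, and by ergodicity each has probability zero or one.

Now reflect the noise in the hyperplane $x_1=0$ and change its sign. This preserves its law. Since $\phi'$ is odd, it replaces $v(x,s)$ by $-v(-x_1,x_2,\dots,x_d,s)$, and so exchanges $F_+$ and $F_-$. The two events therefore have the same probability.

By Step 3 they cannot both occur, so both are null. Consequently every set $B\times(0,\varepsilon)$ meets the main sheet, whose trace is therefore $\mathbb R^d$.

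**Part (iii).** The kernel $\Delta G_s(z)$ has integral zero and is positive for $|z|>s\sqrt d$. Hence $v^0<0$ on the path connected set

$$\mathcal K=\{(y,s):\ y\in\Omega,\ \ 0<s<s_0,\ \ s\sqrt d<\operatorname{dist}(y,\partial\Omega)\},$$

and $v^0>0$ on the analogous set over $\Omega'$. With probability tending to one, $v(x,s_1)<0<v(x',s_1)$. A transversal path between these two points then crosses $\{v=0\}$ an odd number of times. It therefore crosses some sheet an odd number of times, and that sheet separates them.

Let $\mathcal D$ and $\mathcal D'$ be the components of $\{v\ne0\}$ in the slab that contain the two points. By (i), the trace of any sheet separating them contains the trace of $\mathcal D$ or that of $\mathcal D'$.

By compactness, after halving $\varepsilon$, only finitely many balls need be considered. It is thus enough to show that, for a fixed ball $B(b,\varepsilon)\subset\Omega$, the trace of $\mathcal D$ meets this ball with probability tending to one. The argument for $\mathcal D'$ is the same with the signs reversed.

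Let $B$ be the closed ball of center $b$ and radius $\varepsilon/2$, and fix a small $s'>0$. Since $v\to v^0$ uniformly on compact subsets of $\mathcal K$, we have $B\times\{s'\}\subset\mathcal D$ with probability tending to one. The complement of $\Omega$ contains a fixed ball, so

$$v^0(y,s)\le-\exp(-C_1/s^2),\qquad y\in B,\ \ s\le s'.$$

Put $\lambda=\sqrt{\log(1/\tau)}$ and $a_1=\sqrt{2C_1}$. On $B\times[a_1/\lambda,s']$ we have $v^0\le-\tau^{1/2}$, whereas $\tau|\xi|=\mathcal O_P(\tau\lambda^\nu)$. So this set also lies in $\mathcal D$ with probability tending to one.

Let $0<a<a_1$ be a constant to be chosen. The event

$$\{\xi(0,s)\le-1\ \text{ for all } s\in[a,a_1]\}$$

has positive probability. Indeed, shifting $\dot W$ by a large multiple of $G_1$ makes it as likely as we wish, because $(\Delta G_s*G_1)(0)<0$, and the shift gives an equivalent law. By ergodicity, the corresponding event occurs almost surely at some point of $\mathbb R^d$.

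By scaling, with probability tending to one there is therefore $y\in B$ such that $\xi(y,s)\le-1$ for all $s\in[a/\lambda,a_1/\lambda]$. On this segment $v\le-\tau$, and hence $(y,a/\lambda)\in\mathcal D$.

Apply Proposition 1 at that point. By (2) we may take $M=\mathcal O_P(\lambda^\nu/\tau)$, so that $1+\log M\le4\lambda^2$ with probability tending to one. We obtain a path in $\mathcal D$ that descends to scale zero and stays within $2C(\nu,d)\,a$ of $y$. Choose $a$ so that this distance is less than $\varepsilon/2$. Any limit point of the path then belongs to $B(b,\varepsilon)$ and to the trace of $\mathcal D$. This finishes the proof of Theorem 4. $\square$
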